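\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\seb}{\underline{\sigma}^2}

\title{Exactly Unbiased and Efficient Estimation in Covariate-Adaptive Randomizations with Imperfect Compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-sample estimation of the local average treatment effect under covariate-adaptive randomization (CAR). We construct a regression-adjusted estimator that attains the semiparametric efficiency bound and is exactly unbiased for the average effect on the compliers in the sample, however few they are. Its unbiasedness uses only randomization, exclusion and monotonicity. Such an estimator exists if and only if the CAR gives positive probability to every vector of stratum treatment counts. We then derive the smallest variance of an unbiased estimator at each sample size. Under independent assignment this exact bound has a phase transition. It is asymptotic to the semiparametric bound when an explicit index of noncompliance is below one, and it grows exponentially when the index is above one. For bounded outcomes, we also find a design and an unbiased estimator that are exactly minimax.
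\end{abstract}

\section{Introduction}

Field experiments in economics often assign treatment within strata, a practice known as covariate-adaptive randomization (CAR), and their subjects often depart from the assignment. The usual target is then the local average treatment effect (LATE) of Imbens and Angrist (1994). Its large-sample theory is well developed. Ansel, Hong and Li (2018) and Bugni and Gao (2023) obtain the limit distributions of instrumental variable (IV) estimators under CARs. Jiang, Linton, Tang and Zhang (2022, henceforth JLTZ) derive the semiparametric efficiency bound (SEB), show that it is common to all CARs with given target probabilities, and attain it by regression adjustment.

All of these estimators are ratios. In a finite sample a ratio is generally biased, and it need not have a mean (Kinal, 1980). Under perfect compliance, Freedman's (2008) concern about bias has been answered by exactly unbiased regression adjustments. For IV estimators the known results are less encouraging. Hirano and Porter (2015) show that unbiased estimation is impossible in the linear IV model with an unrestricted first stage. Andrews and Armstrong (2017) restore it when the sign of the first stage is known. Their finite-sample result assumes normal reduced-form errors with known covariance, which excludes a binary treatment. In their model, moreover, every unbiased estimator has infinite variance.

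Several questions remain. Does randomization alone allow unbiased estimation of the effect on compliers? If so, must one give up the efficiency gained from covariates? Does the answer depend on the CAR? What is the efficiency bound at a given sample size, and when is the SEB a good approximation to it?

We first show that exact unbiasedness is compatible with efficiency. Our estimator replaces division by the first stage with an integral of a product of first-stage scores. It is unbiased for the sample LATE for any potential outcomes and any method of learning the outcome adjustment. Hence it is unbiased for the population LATE, given that the sample contains a complier. It is asymptotically normal with variance equal to the SEB, and its mean absolute error converges to that of the normal limit. Under independent assignment with a fixed adjustment, its mean absolute error never exceeds the delta-method standard deviation, even when there is a single complier. We also characterize the CARs that admit an unbiased estimator. Independent assignment and the biased coin do, while stratified block randomization does not.

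We then derive, for every such CAR and every $n$, the minimum variance of an unbiased estimator. Under independent assignment its behavior is governed by an index $\rho$ that depends only on compliance and the assignment probabilities. If $\rho<1$, then $n$ times the minimum variance converges to the SEB. If $\rho>1$ and the compliers' effects vary, every unbiased estimator has variance at least $\rho^{n}$, up to a polynomial factor. With a fair coin and no covariates, $\rho<1$ exactly when
\[
\sqrt{\Pb(\text{always-taker})}+\sqrt{\Pb(\text{never-taker})}<1 .
\]
Two CARs with the same SEB can have finite-sample bounds that differ exponentially.

Last, we hold the units fixed and let the outcomes be bounded. Fair coin flips combined with our estimator minimize the worst-case variance over all designs and all unbiased estimators, simultaneously for every number of compliers. The minimax variance is of order $1/n$ if the share of compliers exceeds a constant near $0.144$, and it is exponentially large below that constant.

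The closest earlier work is Andrews and Armstrong (2017), whose estimator can be viewed as a Gaussian analogue of ours. Unbiased regression adjustments under perfect compliance are due to Aronow and Middleton (2013), Wu and Gagnon-Bartsch (2018) and Chang, Middleton and Aronow (2024), among others. Zhong, Johansson and Zhang (2023) and Aronow, Chang and Lopatto (2024) study inference on the sample LATE, and Kakehi (2026) studies regression adjustment for ratios of effects. Aronow and Lopatto (2026), Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) obtain exact minimax procedures for linear estimands. We adapt the symmetrization used in the last two papers. Several of our other tools are classical. Writing a reciprocal as the integral of a generating function follows Chao and Strawderman (1972) and resembles Owen's (1972) formula for the Shapley value. Our default first-stage score is the weight $\kappa$ of Abadie (2003). Our variance bounds use the covariance methods of Barankin (1949) and Lehmann and Scheff\'e (1950).

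\textbf{Acronyms}. SRS, WEI, BCD and SBR stand for simple random sampling (independent assignment), Wei's adaptive biased coin, Efron's biased coin and stratified block randomization. See Bugni, Canay and Shaikh (2018) or Appendix A of JLTZ.

\section{Setting}

\subsection{Setup}

Unit $i\in[n]=\{1,\dots,n\}$ has potential outcomes $Y_i(1),Y_i(0)$, binary potential treatments $D_i(1),D_i(0)$, covariates $X_i$, and a stratum $S_i$ in a finite set $\mathcal S$. Write $\mathcal D_i=(Y_i(1),Y_i(0),D_i(1),D_i(0),X_i)$. Given the assignment $A_i\in\{0,1\}$, the researcher observes $A_i,S_i,X_i$, $D_i=D_i(A_i)$ and $Y_i=Y_i(D_i)$. This notation imposes the exclusion restriction. Stratum $s$ has $n(s)$ units, of which $n_a(s)$ receive assignment $a$. A superscript $(n)$ collects a variable over all units.

\begin{ass}\label{ass:dgp}
\begin{enumerate}
\item $(\mathcal D_i,S_i)$ are i.i.d., with $\Pb(S_i=s)>0$ for all $s$ and $\E Y_i(d)^2<\infty$ for $d=0,1$.
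\item $A^{(n)}$ is independent of $\mathcal D^{(n)}$ given $S^{(n)}$, and its law given $S^{(n)}$ is known.
\item For known $\pi(s)\in(0,1)$, the imbalance $B_n(s)=n_1(s)-\pi(s)n(s)$ satisfies $\E B_n(s)^2=O(n)$.
\item $D_i(1)\ge D_i(0)$, and $H:=\Pb(D_i(1)>D_i(0))>0$.
\end{enumerate}
\end{ass}

Compared with Assumption 1 of JLTZ, we require fewer moments, a known design and a rate for the imbalance. All four standard designs satisfy (iii). Under SBR we have $|B_n(s)|\le1$. Under SRS, WEI and BCD the imbalance never drifts away from zero, so $\E B_n(s)^2\le n/4$.

\subsection{Unbiasedness}

Let $C_i=D_i(1)-D_i(0)$ indicate a complier, and let $N=\sum_iC_i$. Put
\[
\Delta_i=Y_i(D_i(1))-Y_i(D_i(0))=C_i\,(Y_i(1)-Y_i(0)).
\]
The LATE and the sample LATE are
\[
\tau=\E[Y_i(1)-Y_i(0)\mid C_i=1]\qquad\text{and}\qquad \tau_n=\frac1N\sum_{i\in[n]}\Delta_i .
\]
If $N=0$, the assignment affects nobody and we set $\tau_n=0$.

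A \emph{population} $\omega$ is a fixed list $(\mathcal D_i,S_i)_{i\in[n]}$ without defiers. We write $\E_\omega$ for the expectation when the units of each stratum occupy that stratum's positions in uniformly random order and the CAR is then run. An estimator $T$, which may use auxiliary randomization, is \emph{unbiased} if
\begin{equation}\label{eq:unb}
\E_\omega T=\tau_n\quad\text{for every population }\omega .
\end{equation}
Under Assumption \ref{ass:dgp} the order within strata is indeed uniform, and $\E[\tau_n\mid C^{(n)}]=\tau1\{N\ge1\}$. An integrable unbiased estimator therefore satisfies
\begin{equation}\label{eq:mean}
\E[T\mid N\ge1]=\tau\qquad\text{and}\qquad \E T=\tau\,[1-(1-H)^n].
\end{equation}
No estimator has unconditional mean $\tau$ under every distribution. Along a mixture of two distributions its mean is a polynomial in the mixing weight (Halmos, 1946), and $\tau$ generally is not.

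For $a\in\{0,1\}^n$, let $k_s(a)=\sum_{i:S_i=s}a_i$. The probability that the listed units receive the assignments $a$ is
\[
q(a)=\Pb\big(n_1(s)=k_s(a)\text{ for all }s\mid S^{(n)}\big)\Big/\prod_{s}\binom{n(s)}{k_s(a)} .
\]
The CAR has \emph{full support} if $q(a)>0$ for all $a$ and all $S^{(n)}$. This holds for SRS, for BCD with bias $\lambda<1$, and for WEI when its allocation function stays inside $(0,1)$. It fails for SBR.

\subsection{Semiparametric Efficiency Bound}

We suppress the arguments $(S_i,X_i)$ when they are clear. Let $\mu^D(a)=\E[D_i(a)\mid S_i,X_i]$ and $\mu^Y(a)=\E[Y_i(D_i(a))\mid S_i,X_i]$, and define
\[
W_i=\frac{A_i-\pi}{\pi(1-\pi)},\qquad m^b=(1-\pi)\mu^b(1)+\pi\mu^b(0),\quad b\in\{D,Y\}.
\]
Then $W_i(Y_i-m^Y)$ is the doubly robust score:
\begin{equation}\label{eq:dr}
W_i(Y_i-m^Y)=\frac{A_i(Y_i-\mu^Y(1))}{\pi}-\frac{(1-A_i)(Y_i-\mu^Y(0))}{1-\pi}+\mu^Y(1)-\mu^Y(0).
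\end{equation}
The same identity holds for $D_i$. For a function $g(s,x)$, set $\sigma^2(g)=H^{-2}\E[W_i^2(Y_i-\tau D_i-g)^2]$, with the expectation taken under SRS. The SEB in Theorem 4.1 of JLTZ equals $\seb=\sigma^2(m^Y-\tau m^D)$.

\section{The Unbiased Estimator and its Properties}

\subsection{Simple Random Sampling}

The researcher fixes a bounded first-stage adjustment $c(s,x)$. She also chooses a learner, which turns $k$ observations into an outcome adjustment $\hat m_k(s,x)$. With $\hat m_{i-1}$ fitted on units $1,\dots,i-1$, define the scores
\[
\xi_i=W_i\,(D_i-c(S_i,X_i)),\qquad \gamma_i=W_i\,(Y_i-\hat m_{i-1}(S_i,X_i)).
\]
The usual estimator would be $\sum_i\gamma_i/\sum_i\xi_i$. We propose
\begin{equation}\label{eq:est}
\hat\tau=\sum_{i\in[n]}\gamma_i\int_0^1\prod_{j\ne i}(1-u\xi_j)\,du .
\end{equation}
For $n=2$, for example, $\hat\tau=\gamma_1(1-\xi_2/2)+\gamma_2(1-\xi_1/2)$. In general the integrand is a polynomial, so Gauss--Legendre quadrature with $\lceil n/2\rceil$ nodes computes $\hat\tau$ exactly.

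Our default is $c=1-\pi$. In that case $\xi_i$ is Abadie's weight
\[
\kappa_i=1-\frac{D_i(1-A_i)}{1-\pi}-\frac{(1-D_i)A_i}{\pi},
\]
which is at most one and equals one for every complier.

\begin{thm}\label{thm:finite}
Consider SRS and any $n\ge1$.
\begin{enumerate}
\item For any $c$ and any learner, $\hat\tau$ is unbiased. This remains true conditionally on the order of the units.
\item Let $c=1-\pi$ and let the outcome adjustment be a fixed function. Then, for every population with $N\ge1$,
\[
\E_\omega|\hat\tau-\tau_n|\le\frac1N\Big(\sum_{i\in[n]}\Var_\omega(\gamma_i-\tau_n\xi_i)\Big)^{1/2},
\]
where $i$ runs over the listed units.
\end{enumerate}
\end{thm}

The right side in (ii) is the standard deviation that the delta method assigns to $\sum_i\gamma_i/\sum_i\xi_i$. For that ratio it is an approximation which requires a strong instrument. For $\hat\tau$ it is a bound with no remainder.

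To see the link with Andrews and Armstrong (2017), replace the product in \eqref{eq:est} informally by $\exp(-u\sum_j\xi_j-u^2\sum_j\xi_j^2/2)$ and integrate over $u>0$. The result is their Mills ratio. We do not use this approximation.

\begin{ass}\label{ass:learn}
There are square integrable functions $\bar m$ and $M$ such that $|\hat m_k|\le k+M$ and $\E[(\hat m_k-\bar m)^2(S,X)]\to0$ as $k\to\infty$. Here $\hat m_k$ is fitted on $k$ observations from SRS, and $(S,X)$ is an independent draw.
\end{ass}

The limit $\bar m$ may be misspecified, and no rate of convergence is needed. The bound on $|\hat m_k|$ can be enforced by clipping.

\begin{thm}\label{thm:asy}
Consider SRS under Assumptions \ref{ass:dgp} and \ref{ass:learn}. Suppose that
\begin{equation}\label{eq:stab}
\E|1-\xi_i|^p<1\quad\text{for some }p\in[1,2].
\end{equation}
Then, with $\sigma^2=\sigma^2(\bar m-\tau c)$,
\[
\sqrt n(\hat\tau-\tau)\rightsquigarrow\mathcal N(0,\sigma^2),\qquad
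\hat\sigma^2:=\frac{n\sum_i(\gamma_i-\hat\tau\xi_i)^2}{(\sum_i\xi_i)^2}\stackrel{p}{\longrightarrow}\sigma^2,
\]
and the $p$th absolute moment of $\sqrt n(\hat\tau-\tau)$ converges to that of its limit.
\end{thm}

We make two comments. First, $\E|1-\kappa_i|=1-H$. The default $c$ thus satisfies \eqref{eq:stab} with $p=1$ under every distribution. Second, $\sigma^2=\seb$ whenever
\begin{equation}\label{eq:target}
\bar m=m^Y-\tau(m^D-c),
\end{equation}
whatever $c$ is. Theorem 5.2 of JLTZ observes that optimal adjustments are not unique, because only one combination of them enters the asymptotic variance. We use this freedom by choosing $c$ to control the tails and $\bar m$ to deliver efficiency.

\subsection{General Covariate-Adaptive Randomizations}

For a general CAR, we extract an independently assigned subsample that contains almost all units. Let $n\ge2$, $t=1-n^{-1/8}$ and $c=1-\pi$.

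\begin{enumerate}[label=\arabic*.]
\item For each slot $i\in[n]$, draw $R_i\sim\text{Bernoulli}(t)$ and $A_i^*\sim\text{Bernoulli}(\pi(S_i))$. Given $S^{(n)}$, these draws are independent of each other and of the experiment. Let $r_a(s)$ count the slots with $R_i=1$, $A_i^*=a$ and $S_i=s$.
\item Let $F$ be the event that $r_a(s)\le n_a(s)$ for all $a$ and $s$. Let $\alpha=\Pb(F\mid S^{(n)},R^{(n)},A^{*(n)})$, which is known from the design.
\item On $F$, fill each slot with $R_i=1$ by the first unused unit that has stratum $S_i$ and assignment $A_i^*$. Compute \eqref{eq:est} over the slots, with $W_i$ replaced by $R_i(A_i^*-\pi)/[t\pi(1-\pi)]$ and the learner fitted on the earlier filled slots. Call the result $\tilde\tau$.
\item Set $\hat\tau_{CAR}=\tilde\tau/\alpha$ on $F$, and $\hat\tau_{CAR}=0$ otherwise.
\end{enumerate}

\begin{thm}\label{thm:car}
\begin{enumerate}
\item If the CAR has full support, then $\hat\tau_{CAR}$ is unbiased.
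\item Under Assumptions \ref{ass:dgp} and \ref{ass:learn}, with or without full support, the conclusions of Theorem \ref{thm:asy} hold for $\hat\tau_{CAR}$, with $p=1$ and $\hat\sigma^2$ computed over the slots.
\item If the CAR lacks full support, no unbiased estimator exists. For every estimator, there is a population with binary outcomes and $N\ge1$ on which its mean is undefined or its absolute bias is at least $2^{-n}/n$.
\end{enumerate}
\end{thm}

\section{Finite-Sample Efficiency Bound}

\subsection{The Exact Bound}

For a polynomial $f(u,z)$, let $\Lop f=\int_0^1\partial_zf(u,0)\,du$. Define
\begin{align*}
f_i&=1-u[\mu^D(1)-\mu^D(0)]+z[\mu^Y(1)-\mu^Y(0)],\\
e_i(a)&=(2a-1)\big\{z[Y_i(D_i(a))-\mu^Y(a)]-u[D_i(a)-\mu^D(a)]\big\},
\end{align*}
where the regression functions are evaluated at $(S_i,X_i)$. For $J\subseteq[n]$ and $b\in\{0,1\}^J$, let
\[
\theta_{J,b}=\Lop\Big[\prod_{i\notin J}f_i\prod_{i\in J}e_i(b_i)\Big],\qquad q_J(b)=\sum_{a:\,a_J=b}q(a).
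\]
Given the regression functions, $\theta_{J,b}$ is observed whenever $A_J=b$. We can therefore define the oracle estimator
\[
T^*=\sum_{J,b}\theta_{J,b}\,\frac{1\{A_J=b\}}{q_J(b)} .
\]

\begin{thm}\label{thm:bound}
Suppose that Assumption \ref{ass:dgp} holds and the CAR has full support. Then $T^*$ is unbiased, and every unbiased estimator $T$ with finite variance satisfies
\[
\Var(T)=V_n+\E(T-T^*)^2,\qquad\text{where}\quad
V_n=\sum_{J,b}\E\Big[\frac{\theta_{J,b}^2}{q_J(b)}\Big]-\tau^2[1-(1-H)^n]^2 .
\]
Under SRS, $T^*$ is the estimator \eqref{eq:est} with $c=m^D$ and outcome adjustment $m^Y$.
\end{thm}

Thus $V_n$ is the finite-sample counterpart of $\seb/n$. The estimator $T^*$ is unbiased for every population, even if the regression functions used to build it are wrong. When they are right, it is the unique unbiased estimator with minimum variance.

\subsection{A Phase Transition}

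Let $p_{at}=\mu^D(0)$ and $p_{nt}=1-\mu^D(1)$ be the shares of always-takers and never-takers given $(S_i,X_i)$. Put $p_{nc}=p_{at}+p_{nt}$, $s_1=[p_{nt}(1-p_{nt})]^{1/2}$ and $s_0=[p_{at}(1-p_{at})]^{1/2}$. Define
\[
\rho=\E\Big[p_{nc}^2+\frac{s_1^2}{\pi}+\frac{s_0^2}{1-\pi}\Big],\qquad
\rho_{\min}=\E\big[p_{nc}^2+(s_1+s_0)^2\big],
\]
and let $\nu=\Var(Y_i(1)-Y_i(0)\mid C_i=1)$. Under SRS, the score \eqref{eq:dr} and its analogue for $D_i$ are uncorrelated with $W_i$ given $(S_i,X_i)$. Hence
\begin{equation}\label{eq:rhoc}
\E(1-\xi_i)^2=\rho+\E\Big[\frac{(c-m^D)^2}{\pi(1-\pi)}\Big].
\end{equation}

\begin{thm}\label{thm:phase}
Suppose that Assumption \ref{ass:dgp} holds. Let $T$ be any estimator that satisfies \eqref{eq:unb} on the populations with $N\ge1$.
\begin{enumerate}
\item Under SRS, if $\rho<1$, then $nV_n\to\seb$.
\item Under SRS, $\Var(T)\ge H\nu\rho^{n-1}/n^2$ for every $n$. If $\rho>1$ and $\nu>0$, then $V_n^{1/n}\to\rho$.
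\item Under every CAR, $\Var(T)\ge H\nu\rho_{\min}^{n-1}/n^2$ for every $n$.
\end{enumerate}
\end{thm}

We note three consequences. First, with one stratum, no covariates and $\pi=1/2$,
\[
1-\rho=\big[1-(\sqrt{p_{at}}+\sqrt{p_{nt}})^2\big]\big[1-(\sqrt{p_{at}}-\sqrt{p_{nt}})^2\big].
\]
The second factor is positive because $H>0$, which gives the criterion stated in the Introduction.

Second, the cost of unbiasedness depends on the loss. When $\rho>1$, Theorem \ref{thm:asy} still gives the efficient limit distribution and mean absolute error. The variance then comes from rare large errors, and part (ii) shows that no unbiased estimator avoids them.

Third, $V_n$ depends on the CAR in a way that the SEB does not. Take one stratum, no covariates, no always-takers and $H=\pi=1/2$. Under SRS, $\rho=3/4$ and so $nV_n\to\seb$. Under BCD, all units are assigned to treatment with probability $(1-\lambda)^{n-1}/2$. For $J=[n]$ and $b=(1,\dots,1)$, we have $\E\theta_{J,b}^2\ge 4^{1-n}\Var(Y_i(D_i(1)))/n$, because the cross terms in the square have nonnegative means. If this variance is positive, $V_n$ grows exponentially for every $\lambda\in(3/4,1)$.

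\subsection{The Minimax Design and Estimator}

We now hold the units fixed, as in design-based inference. Fix $S^{(n)}$ and $X^{(n)}$. Let $\Omega_N$ be the set of populations with $N$ compliers and outcomes in $[-1,1]$. Let $\hat\tau^\circ$ be the estimator \eqref{eq:est} under SRS with $\pi=c=1/2$ and no outcome adjustment, so that
\[
\xi_i=(2A_i-1)(2D_i-1),\qquad\gamma_i=2(2A_i-1)Y_i .
\]
Write $\mathcal R_{n,N}=\max_{\omega\in\Omega_N}\Var_\omega(\hat\tau^\circ)$, and define
\[
k^*=\max_{0<u<1}\frac{\log(1+u^2)}{-2\log(1-u)},\qquad h^*=\frac{k^*}{1+k^*}\approx0.144 .
\]

\begin{thm}\label{thm:minimax}
\begin{enumerate}
\item Let $A^{(n)}$ have any fixed distribution, and let $T$ satisfy \eqref{eq:unb} on $\Omega_1\cup\dots\cup\Omega_n$. Then $\sup_{\omega\in\Omega_N}\Var_\omega(T)\ge\mathcal R_{n,N}$ for every $N\in[n]$.
\item Let $N/n\to h\in(0,1]$. If $h>h^*$, then $n\mathcal R_{n,N}\to\max\{4,16(1-h)\}/h^2$. If $h<h^*$, then
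\[
\mathcal R_{n,N}^{1/n}\to\max_{0\le u\le1}(1-u)^{2h}(1+u^2)^{1-h}>1 .
\]
\end{enumerate}
\end{thm}

The estimator $\hat\tau^\circ$ does not use $N$, yet it is minimax for every $N$ at once.

\section{Specific Adjustment Frameworks}

\subsection{Nonparametric Adjustments}

Suppose that $X_i\in\mathbb R^d$. Stone (1977) gives regression estimators whose expected squared $L^2$ error tends to zero for every distribution with a square integrable response. Under SRS, $m^Y$ and $m^D$ are the regressions of $\pi(1-\pi)W_i^2Y_i$ and $\pi(1-\pi)W_i^2D_i$ on $(S_i,X_i)$. Let $\hat m^Y_k$ and $\hat m^D_k$ be such estimators, with the second clipped to $[0,1]$. Put
\[
\check\tau_k=\frac{k^{-1}\sum_{i\le k}W_iY_i}{\max\{k^{-1}\sum_{i\le k}W_iD_i,\ 1/\log(k+2)\}} .
\]
Let $\hat m_k$ be $\hat m_k^Y-\check\tau_k(\hat m_k^D-c)$ clipped to $[-k,k]$, with $\hat m_0=0$.

\begin{cor}\label{cor:main}
Suppose that Assumption \ref{ass:dgp} holds, and use this learner.
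\begin{enumerate}
\item Under every CAR with full support, $\hat\tau_{CAR}$ is unbiased, $\sqrt n(\hat\tau_{CAR}-\tau)\rightsquigarrow\mathcal N(0,\seb)$, and $\sqrt n\,\E|\hat\tau_{CAR}-\tau|\to(2\seb/\boldsymbol\pi)^{1/2}$, where $\boldsymbol\pi=3.14\ldots$
\item Under SRS, $\hat\tau$ is unbiased and $n\E(\hat\tau-\tau)^2\to\seb$ in each of two cases:
\begin{enumerate}[label=(\alph*)]
\item $\pi=c=1/2$ and $H>1/2$;
\item there are no always-takers, $\pi(s)\ge1/2$ for all $s$, and $c=(1-\pi)h$ for a constant $h\in(0,2H)$.
\end{enumerate}
\item For every $H<1/2$, there is a distribution with complier share $H$ for which, under every CAR, all unbiased estimators have exponentially growing variance.
\end{enumerate}
\end{cor}

The sharp worst-case threshold for the unconditional variance is thus $H=1/2$. It exceeds $h^*$ because the unconditional variance also averages over rare samples with very few compliers.

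\subsection{Practical Recommendation}

A researcher who wants an unbiased estimate can assign units independently and use \eqref{eq:est}. The default $c=1-\pi$ needs no knowledge of compliance. With one-sided noncompliance and $\pi\ge1/2$, we suggest $c=(1-\pi)h$, where $h$ is a rough forecast of take-up.

For a sense of magnitude, JLTZ report $\pi=0.5$ and take-up of $41.87\%$ in Dupas et al.\ (2018), and $\pi=0.75$ and take-up of $81.08\%$ in Jha and Shayo (2019). If we treat these rates as $H$ and assume that there are no always-takers, then $\rho\le0.83$ and $\rho\le0.25$, respectively. Both values lie on the efficient side of the transition.

Our results have three limits. The normal approximation keeps $H$ fixed, so Wald intervals based on $\hat\sigma$ are not shown to be robust to weak instruments. We do not treat the boundary cases $\rho=1$ and $h=h^*$. Finally, our convergence of the variance requires a prespecified $c$ that makes \eqref{eq:rhoc} less than one. We leave open whether a single unbiased estimator achieves it at every distribution with $\rho<1$.

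\appendix

\section{Proof of Theorem \ref{thm:finite}}

\textbf{Part (i).} Since $\Delta_i\ne0$ only if $C_i=1$, for $N\ge1$ we have $\sum_i\Delta_i\prod_{j\ne i}(1-uC_j)=(1-u)^{N-1}\sum_i\Delta_i$. Integrating over $u$ gives the first of the identities
\begin{equation}\label{eq:gen}
\tau_n=\Lop\prod_{i}(1-uC_i+z\Delta_i),\qquad\hat\tau=\Lop\prod_{i}(1-u\xi_i+z\gamma_i).
\end{equation}
It also holds for $N=0$. The second identity restates \eqref{eq:est}.

Fix the population and its order. Given $A_1,\dots,A_{i-1}$, the adjustments for unit $i$ are fixed and $W_i$ has mean zero. Hence $1-u\xi_i+z\gamma_i$ has conditional mean $1-uC_i+z\Delta_i$, which is not random. Conditioning successively for $i=n,\dots,1$ shows that the mean of the second product in \eqref{eq:gen} is the first. Since $\Lop$ is linear, $\hat\tau$ has mean $\tau_n$.

\textbf{Part (ii).} Let $\Pi(u)=\prod_j(1-u\xi_j)$. Then $\sum_i\xi_i\prod_{j\ne i}(1-u\xi_j)=-\Pi'(u)$. For every number $\beta$, it follows that
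\begin{equation}\label{eq:center}
\hat\tau-\beta=\int_0^1\sum_i(\gamma_i-\beta\xi_i)\prod_{j\ne i}(1-u\xi_j)\,du-\beta\,\Pi(1).
\end{equation}
Take $\beta=\tau_n$ and $\eta_i=\gamma_i-\tau_n\xi_i$. A complier has $\xi_i=1$, so $\Pi(1)=0$. For $u<1$ we have $1-u\xi_i\ge1-u>0$. The integrand is then $\Pi(u)\sum_i\zeta_i$, where $\zeta_i=\eta_i/(1-u\xi_i)$.

Fix $u<1$, and reweight the law of the assignments by the density
\[
\frac{\Pi(u)}{(1-u)^N}=\prod_i\frac{1-u\xi_i}{1-uC_i}.
\]
The assignments remain independent. Under the new law, $\zeta_i$ has mean $C_i(\Delta_i-\tau_n)/(1-u)$, and these means sum to zero. For a complier, its variance is $\Var_\omega(\eta_i)/(1-u)^2$. For any other unit, $\E_\omega\eta_i=0$ and its variance is $\E_\omega[\eta_i^2/(1-u\xi_i)]\le\Var_\omega(\eta_i)/(1-u)$. By the Cauchy--Schwarz inequality,
\[
\E_\omega\Big|\Pi(u)\sum_i\zeta_i\Big|\le(1-u)^{N-1}\Big(\sum_i\Var_\omega(\eta_i)\Big)^{1/2}.
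\]
Integrating over $u$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:asy}}

Let $\eta_i=\gamma_i-\tau\xi_i$ and $\bar\eta_i=W_i(Y_i-\tau D_i-\bar m+\tau c)$. The $\bar\eta_i$ are i.i.d.\ with mean zero and variance $H^2\sigma^2$. The terms $\eta_i-\bar\eta_i=W_i(\bar m-\hat m_{i-1})$ are martingale differences. Assumption \ref{ass:learn} therefore gives
\begin{equation}\label{eq:l2}
\E\Big[\sum_i(\eta_i-\bar\eta_i)\Big]^2=\sum_i\E(\eta_i-\bar\eta_i)^2=o(n).
\end{equation}
Lemma \ref{lem:laplace} applies with $U_i$ equal to a constant multiple of $1+|Y_i|+|M(S_i,X_i)|$. Together with \eqref{eq:l2}, it yields
\begin{equation}\label{eq:lin}
\Big\|\sqrt n(\hat\tau-\tau)-\frac1{H\sqrt n}\sum_i\bar\eta_i\Big\|_p\to0 .
\end{equation}
The normalized sum converges in distribution to $\mathcal N(0,\sigma^2)$ and has second moment $\sigma^2$. Hence its absolute moments of order at most two converge. This proves the claims about $\hat\tau$.

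By \eqref{eq:l2} and the law of large numbers, $n^{-1}\sum_i\eta_i^2\to H^2\sigma^2$ and $n^{-1}\sum_i\xi_i\to H$ in probability. Since $\xi_i$ is bounded and $\hat\tau$ is consistent, $\hat\sigma^2$ is consistent. \qed

\section{Proof of Theorem \ref{thm:car}}

On $F$, choose a permutation $\varsigma$ within strata that sends each filled slot to the position of the unit that fills it. Off $F$, let $\varsigma$ be the identity. We can make $\varsigma$ depend only on $(S^{(n)},A^{(n)},R^{(n)},A^{*(n)})$. Given these variables, the units are in uniformly random order within strata. The same is therefore true of $(\mathcal D_{\varsigma(i)})_{i\in[n]}$.

Define $\tilde\tau$ on the whole sample space by placing unit $\varsigma(i)$ in slot $i$ and using its response to the assignment $A_i^*$. On $F$ this agrees with Step 3. Given $(S^{(n)},R^{(n)},A^{*(n)})$, the variable $\tilde\tau$ is independent of $A^{(n)}$, and hence of $F$. These statements hold both under $\E_\omega$ and under Assumption \ref{ass:dgp}.

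\textbf{Part (i).} The counts $n_1(s)=r_1(s)$ belong to $F$, so full support gives $\alpha>0$. By conditional independence, $\E_\omega\hat\tau_{CAR}=\E_\omega\tilde\tau$. Given the placement of the units and the earlier slots, the scores in slot $i$ have means $C_{\varsigma(i)}$ and $\Delta_{\varsigma(i)}$. The proof of Theorem \ref{thm:finite}(i) then gives $\E_\omega\tilde\tau=\tau_n$.

\textbf{Part (ii).} The vectors $(\mathcal D_{\varsigma(i)},S_i,R_i,A_i^*)$ are i.i.d. The first-stage score of slot $i$ is $\xi_i=R_i\kappa_i/t$. It has mean $H$ and is at most $1/t$. Thus, for large $n$,
\[
\E|1-\xi_i|\le1-H+2(1/t-1)\le1-H/2 .
\]
Define $\bar\eta_i$ as in the previous proof, from unit $\varsigma(i)$ and assignment $A_i^*$. The $R_i$ are independent of these variables, and the learner is used at most once at each sample size $k<n$. Hence \eqref{eq:l2} holds with $R_i\bar\eta_i/t$ in place of $\bar\eta_i$. Also $\E[(R_i/t-1)^2\bar\eta_i^2]\to0$, so \eqref{eq:l2} holds as written. Lemma \ref{lem:laplace} now gives \eqref{eq:lin} for $\tilde\tau$ with $p=1$.

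Write $\pi_1=\pi$ and $\pi_0=1-\pi$. By Assumption \ref{ass:dgp}(iii), $n_a(s)-r_a(s)$ differs from $n^{7/8}\pi_a(s)\Pb(S_i=s)$ by $O(\sqrt n)$ in $L^2$. Chebyshev's inequality gives $\Pb(F^c)=O(n^{-3/4})$.

Read $1_F/\alpha$ as zero off $F$. The conditional mean of $|1_F/\alpha-1|$ is at most $2(1-\alpha)$. By conditional independence,
\[
\E|\hat\tau_{CAR}-\tilde\tau|\le2\E[|\tilde\tau|1_{F^c}]\le2|\tau|\Pb(F^c)+2\E[|\tilde\tau-\tau|1_{F^c}].
\]
By \eqref{eq:lin}, the last expectation is at most $n^{-1/2}[\sigma\Pb(F^c)^{1/2}+o(1)]$. The whole bound is thus $o(n^{-1/2})$, and \eqref{eq:lin} holds for $\hat\tau_{CAR}$. The remaining steps are those of the previous proof.

\textbf{Part (iii).} Fix $S^{(n)}$ and $a^*$ with $q(a^*)=0$, and fix the covariates. We give each unit two versions.
\begin{itemize}
\item Unit 1 is a complier with $Y_1(1-a_1^*)=0$. In version $v_1\in\{0,1\}$, it has $Y_1(a_1^*)=v_1$.
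\item Unit $j\ge2$ has zero outcomes. In version $v_j=1$ it is a complier. In version $v_j=0$ it has $D_j(1)=D_j(0)=1-a_j^*$.
\end{itemize}
This defines $2^n$ populations $\omega_v$, each with $N\ge1$.

The two versions of unit $i$ produce the same observation under the assignment $1-a_i^*$. Every $a$ with $q(a)>0$ gives this assignment to some unit. If $T$ has a mean on all $\omega_v$, Lemma \ref{lem:order} therefore implies $\sum_v(-1)^{|v|}\E_{\omega_v}T=0$, where $|v|=\sum_iv_i$. On the other hand,
\[
\Big|\sum_v(-1)^{|v|}\tau_n(\omega_v)\Big|=\sum_{k=0}^{n-1}\binom{n-1}{k}\frac{(-1)^k}{k+1}=\int_0^1(1-u)^{n-1}du=\frac1n .
\]
One of the $2^n$ biases is thus at least $2^{-n}/n$ in absolute value. \qed

\section{Proof of Theorem \ref{thm:bound}}

We have $1-uC_i+z\Delta_i=f_i+e_i(1)+e_i(0)$. Expanding \eqref{eq:gen} gives $\tau_n=\sum_{J,b}\theta_{J,b}$. The estimator $T^*$ is invariant to permutations within strata, and it weights each term by the inverse of its probability under $q$. It is therefore unbiased. It is square integrable, because each product left after applying $\Lop$ contains only one unbounded factor.

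By Lemma \ref{lem:order}, we may compute $\E[TT^*]$ after replacing $T$ by $\bar T$ and drawing $A^{(n)}$ from $q$. Let $Z=\bar T-T^*$. Write $o_i(a)=(D_i(a),Y_i(D_i(a)))$ for the response of unit $i$ to assignment $a$, and define
\[
g=\sum_aq(a)\,Z\big(a,o_1(a_1),\dots,o_n(a_n)\big).
\]
This function is additive in the sense of Lemma \ref{lem:ext}, and it vanishes on all populations. By that lemma, it vanishes for arbitrary responses.

We now \emph{decouple} the responses. Given $(S^{(n)},X^{(n)})$, draw all $2n$ responses $o_i(a)$ independently from their conditional laws. The law of the observed data is unchanged, and $g$ is still zero. If $a_J\ne b$, then $\theta_{J,b}$ contains a factor $e_i(b_i)$ with $b_i\ne a_i$. Conditionally, this factor has mean zero and is independent of the other factors and of the data observed under $a$. Hence
\[
0=\E[g\,\theta_{J,b}\mid S^{(n)}]=\E[Z\,\theta_{J,b}1\{A_J=b\}\mid S^{(n)}].
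\]
Dividing by $q_J(b)$ and summing gives $\E[(T-T^*)T^*]=0$. As $T$ and $T^*$ have the same mean, $\Var(T)=\Var(T^*)+\E(T-T^*)^2$.

The terms of $T^*$ are orthogonal. Two terms with the same $J$ have disjoint indicators. In the product of two terms with different $J$, some $e_i(A_i)$ appears only once, and it has mean zero given $(A^{(n)},S^{(n)},X^{(n)})$ and the other units. Together with \eqref{eq:mean}, this gives $\Var(T^*)=V_n$.

Under SRS, $q_J$ is a product, so $T^*=\Lop\prod_i[f_i+A_ie_i(1)/\pi+(1-A_i)e_i(0)/(1-\pi)]$. By \eqref{eq:dr}, the $i$th factor is $1-uW_i(D_i-m^D)+zW_i(Y_i-m^Y)$. \qed

\section{Proof of Theorem \ref{thm:phase}}

\textbf{Part (i).} Apply Theorem \ref{thm:asy} to $T^*$ with $p=2$, $c=m^D$ and $\hat m_k=\bar m=m^Y$. Condition \eqref{eq:stab} holds by \eqref{eq:rhoc}. Thus $n\E(T^*-\tau)^2\to\seb$, and the squared bias is exponentially small by \eqref{eq:mean}.

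\textbf{Parts (ii) and (iii).} We may assume that $T$ has finite variance. By Lemma \ref{lem:order}, we may replace $T$ by $\bar T$ and draw $A^{(n)}$ from $q$. Write $o_i(a)=(d_i(a),y_i(a))$. If unit 1 is a complier, then
\begin{equation}\label{eq:extend}
\sum_aq(a)\,\bar T\big(a,o_1(a_1),\dots,o_n(a_n)\big)=\Lop\prod_i\big\{1-u[d_i(1)-d_i(0)]+z[y_i(1)-y_i(0)]\big\}
\end{equation}
for arbitrary responses of units $2,\dots,n$. Indeed, both sides are additive and agree on populations by \eqref{eq:gen}, so Lemma \ref{lem:ext} applies.

Decouple the responses of units $2,\dots,n$ as in the previous proof. Let $\beta_0,\beta_1\ge0$ be functions of $(S_j,X_j)$, chosen below, and put
\begin{gather*}
w=C_1(\Delta_1-\tau),\qquad\varepsilon_j(a)=-(2a-1)\,\beta_a\,[d_j(a)-\mu^D(a)],\\
L=w\prod_{j\ge2}[p_{nc}+\varepsilon_j(A_j)],\qquad\tilde L=w\prod_{j\ge2}[p_{nc}+\varepsilon_j(1)+\varepsilon_j(0)].
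\end{gather*}
The unobserved terms $\varepsilon_j(1-A_j)$ are conditionally independent with mean zero. Hence $\E[\bar TL]=\E[\bar T\tilde L]$ and $\E L=\E\tilde L=0$. The variable $\tilde L$ does not involve the assignments, and it vanishes unless unit 1 is a complier. In $\E[\bar T\tilde L]$, we can thus replace $\bar T$ by the right side of \eqref{eq:extend}.

The expectation now factors over units. Unit 1 contributes $\E[w(1-uC_1+z\Delta_1)]=zH\nu$. At $z=0$, each other unit contributes $(1-u)(1-H)+ur$, where
\[
r=\E[p_{nc}^2+\beta_1s_1^2+\beta_0s_0^2].
\]
It follows that
\[
\E[\bar TL]=H\nu\int_0^1[(1-u)(1-H)+ur]^{n-1}du\ge\frac{H\nu r^{n-1}}{n}.
\]
Conditioning on unit 1 and on $(A^{(n)},S^{(n)},X^{(n)})$ also gives
\[
\E L^2=\E\Big[w^2\prod_{j\ge2}\big(p_{nc}^2+\beta_{A_j}^2s_{A_j}^2\big)\Big].
\]

Under SRS, take $\beta_1=1/\pi$ and $\beta_0=1/(1-\pi)$. Then $r=\rho$ and $\E L^2=H\nu\rho^{n-1}$. Under a general CAR, take $\beta_a=(s_1+s_0)/s_a$, with $\beta_a=0$ if $s_a=0$. Then $r=\rho_{\min}$. Since $\beta_as_a\le s_1+s_0$ for both assignments, $\E L^2\le H\nu\rho_{\min}^{n-1}$. The inequality $(\E[\bar TL])^2\le\Var(\bar T)\,\E L^2$ gives the two lower bounds.

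Finally, let $\rho>1$ under SRS. For the scores of $T^*$, convexity gives $\|1-u\xi_j\|_2\le\sqrt\rho$ on $[0,1]$. By independence, $\|T^*\|_2\le n\|\gamma_1\|_2\,\rho^{(n-1)/2}$. Combined with the lower bound, this shows that $V_n^{1/n}\to\rho$ when $\nu>0$. \qed

\section{Proof of Theorem \ref{thm:minimax}}

\textbf{Part (i).} By Lemma \ref{lem:order}, we may assume that $T$ is not randomized, that the order is fixed, and that $A^{(n)}\sim q$. For given compliance types, $\Var_\omega(\hat\tau^\circ)$ is convex in the outcomes. It is therefore maximized by outcomes in $\{-1,1\}$, and we restrict attention to such populations.

To \emph{flip} a unit, replace $(D(1),D(0),Y(1),Y(0))$ by $(1-D(0),1-D(1),-Y(0),-Y(1))$. This preserves $C_i$ and $\Delta_i$. The score $(\xi_i,\gamma_i)$ of the flipped unit under assignment $a$ is that of the original unit under $1-a$.

Flip the units of $\omega$ independently with probability $1/2$. The scores are then independent of $A^{(n)}$, and they have the law that $\omega$ gives them under fair coin flips. The data are a function of $A^{(n)}$ and the scores, so we can define $T'(\text{scores})=\sum_aq(a)T(a,\text{scores})$. Under fair coin flips, $T'$ has mean $\tau_n$ whenever $N\ge1$. By Jensen's inequality, its variance on $\omega\in\Omega_N$ is at most $\sup_{\Omega_N}\Var_\omega(T)$.

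It remains to identify $T'$. Each score takes values in $\{-1,1\}\times\{-2,2\}$. Compliers with effects $2$ and $-2$ give point masses at $(1,2)$ and $(1,-2)$. Always-takers with outcomes $1$ and $-1$ give the uniform laws on $\pm(1,2)$ and on $\pm(1,-2)$. These four laws span all signed measures on the four points.

Let unit $i$ be one of the two compliers, and let the other units range over all four types. The difference $T'-\hat\tau^\circ$ has mean zero in each case. It thus vanishes on every vector of scores with $\xi_i=1$. If $N\ge1$, some $\xi_i$ always equals one. Hence $T'=\hat\tau^\circ$ on these populations, which proves (i).

\textbf{Part (ii).} For a complier, $\xi_i=1$ and $\gamma_i-\Delta_i=(2A_i-1)(Y_i(1)+Y_i(0))$. For the other $N'=n-N$ units, the $\xi_i$ are independent random signs. They satisfy $\gamma_i-\tau_n\xi_i=b_i\xi_i$, where $b_i=2(2D_i-1)Y_i-\tau_n$ is not random and $|b_i|\le4$.

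Apply \eqref{eq:center} with $\beta=\tau_n$, using $\Pi(1)=0$ and $\sum_iC_i(\Delta_i-\tau_n)=0$. Write $x=(1-u)(1-v)$ and $y=1+uv$. Squaring and taking expectations gives
\begin{multline}\label{eq:var}
\Var_\omega(\hat\tau^\circ)=\int_0^1\!\!\int_0^1\Big[\sum_{C_i=1}(Y_i(1)+Y_i(0))^2\,x^{N-1}y^{N'}+\sum_{C_i=0}b_i^2\,x^Ny^{N'-1}\\
+\sum_{i\ne j,\ C_i=C_j=0}b_ib_j\,uv\,x^Ny^{N'-2}\Big]du\,dv .
\end{multline}
We also have $y^2\le(1+u^2)(1+v^2)$, and hence $y\le x^{-k^*}$.

Suppose that $h>h^*$. Then $x^{N-1}y^{N'}\le x^{\delta n}\le e^{-\delta n(u+v)}$ for some $\delta>0$ and all large $n$. The third term of \eqref{eq:var} is therefore $O(n^{-2})$. Rescale $u$ and $v$ by $n$. Dominated convergence shows that the integrals of $x^{N-1}y^{N'}$ and $x^Ny^{N'-1}$ are both $(1+o(1))/(nh)^2$. Uniformly over $\Omega_N$,
\[
n\Var_\omega(\hat\tau^\circ)=\frac1{nh^2}\Big[\sum_{C_i=1}(Y_i(1)+Y_i(0))^2+\sum_{C_i=0}b_i^2\Big]+o(1).
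\]
With outcomes in $\{-1,1\}$, a complier has $(Y_i(1)+Y_i(0))^2=4-2|\Delta_i|$. The bracket is then at most $N(4-2|\tau_n|)+N'(2+|\tau_n|)^2$. This is convex in $|\tau_n|\in[0,2]$, so it is at most $\max\{4n,16N'\}$. The value $4n$ is attained when all effects are zero. The value $16N'$ is attained when all compliers have effect $2$ and all $b_i=-4$. This proves the first limit.

Suppose that $h<h^*$. By \eqref{eq:var},
\[
\mathcal R_{n,N}\le20n^2\max_u(1-u)^{2(N-1)}(1+u^2)^{N'}.
\]
Conversely, give the compliers outcomes equal to one and all other units outcomes equal to zero. Then every $b_i$ is zero, and the variance is $4N\iint x^{N-1}y^{N'}du\,dv$. Restrict the integral to an arbitrarily small neighborhood of $(u^*,u^*)$, where $u^*$ maximizes $(1-u)^{2h}(1+u^2)^{1-h}$. Taking $n$th roots of the two bounds gives the second limit. It exceeds one because $k^*(1-h)>h$. \qed

\section{Proof of Corollary \ref{cor:main}}

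By Chebyshev's inequality, $k^{-1}\sum_{i\le k}W_iD_i<H/2$ with probability $O(1/k)$. Splitting on this event gives $\E(\check\tau_k-\tau)^2=O(\log^2k/k)$. Since $\hat m_k^D-c$ is bounded, the learner satisfies Assumption \ref{ass:learn} with $\bar m$ given by \eqref{eq:target}. Part (i) now follows from Theorem \ref{thm:car}.

For part (ii), we check \eqref{eq:stab} with $p=2$. In case (a), $1-\xi_i=2\cdot1\{D_i\ne A_i\}$, so $\E(1-\xi_i)^2=2(1-H)<1$. In case (b), the conditional mean of $(1-\xi_i)^2$ is $1+h^2(1-\pi)/\pi$ for a never-taker and $(1-h)^2(1-\pi)/\pi$ for a complier. Since $\pi\ge1/2$, we get $\E(1-\xi_i)^2\le1-2hH+h^2<1$.

For part (iii), take $p_{at}=p_{nt}=(1-H)/2$ and $\nu>0$. Then $\rho_{\min}=2(1-H)>1$, and Theorem \ref{thm:phase}(iii) applies. \qed

\section{Technical Lemmas}

Let $o_\omega(a)$ be the data produced when the units of $\omega$, in their listed order, receive the assignments $a$.

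\begin{lem}\label{lem:order}
For every estimator $T$, there is a function $\bar T$ of the data such that, whenever $\E_\omega|T|<\infty$,
\[
\E_\omega[TT']=\sum_aq(a)\,(\bar TT')(o_\omega(a))\qquad\text{and}\qquad\E_\omega T^2\ge\sum_aq(a)\,\bar T(o_\omega(a))^2 .
\]
Here $T'$ is any function of the data that is invariant to permutations within strata, such as $T'=1$.
\end{lem}

\begin{proof}
First average $T$ over its auxiliary randomization. Let $G$ be the group of permutations within strata, and let $p(a)=\Pb(A^{(n)}=a\mid S^{(n)})$. Then $q(a)=|G|^{-1}\sum_{g\in G}p(ga)$. For any function $f$ of the data,
\[
\E_\omega f=\frac1{|G|}\sum_a\sum_{g\in G}p(ga)\,f(g\,o_\omega(a)).
\]
For data $o$ with assignments $a$, set $\bar T(o)=\sum_gp(ga)T(go)/\sum_gp(ga)$, or zero if this is undefined. The identity follows directly, and the inequality is Jensen's.
\end{proof}

Under Assumption \ref{ass:dgp}, unconditional moments are obtained by averaging these expressions over $\omega$.

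For the next lemma, a \emph{response} is a point $(d,y)\in\{0,1\}\times\mathbb R$. A pair of responses $(o(1),o(0))$ is \emph{admissible} if it is that of a complier, an always-taker or a never-taker. These pairs have the forms $((1,y),(0,y'))$, $((1,y),(1,y))$ and $((0,y),(0,y))$. A function of several pairs is \emph{additive} if, in each pair with the others held fixed, it has the form $\varphi(o(1))+\psi(o(0))$.

\begin{lem}\label{lem:ext}
An additive function that vanishes whenever all pairs are admissible vanishes everywhere.
\end{lem}

\begin{proof}
Consider one pair. Compliers give $\varphi(1,y)+\psi(0,y')=0$ for all $y,y'$. Thus $\varphi(1,\cdot)=k$ and $\psi(0,\cdot)=-k$ for a constant $k$. Always-takers then give $\psi(1,\cdot)=-k$, and never-takers give $\varphi(0,\cdot)=k$. So the function is zero on all pairs. With several pairs, apply this argument to one pair after another.
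\end{proof}

\begin{lem}\label{lem:laplace}
Fix $K,H,\delta>0$, $\tau\in\mathbb R$ and $p\in[1,2]$. Suppose that the following hold for all large $n$.
\begin{enumerate}
\item $(\xi_i,U_i)_{i\in[n]}$ are i.i.d., with $|\xi_i|\le K$, $\E\xi_i=H$, $\|1-\xi_i\|_p\le1-\delta$, $U_i\ge0$ and $\E U_i^2\le K$.
\item $(\eta_i)_{i\in[n]}$ are martingale differences, with $\sum_i\E\eta_i^2\le Kn$ and $|\eta_i|\le U_i+Kn$.
\end{enumerate}
The laws may depend on $n$. Define $\hat\tau$ by \eqref{eq:est} with $\gamma_i=\eta_i+\tau\xi_i$. Then
\[
\Big\|\hat\tau-\tau-\frac1{nH}\sum_i\eta_i\Big\|_p=o(n^{-1/2}).
\]
\end{lem}

\begin{proof}
Let $Q(u)=\sum_i\eta_i\prod_{j\ne i}(1-u\xi_j)$ and $u_0=n^{-3/4}$. By \eqref{eq:center}, $\hat\tau-\tau=\int_0^1Q(u)\,du-\tau\Pi(1)$, and $\|\Pi(1)\|_p\le(1-\delta)^n$.

By convexity, $\|1-u\xi_j\|_p\le1-\delta u$ on $[0,1]$. For $u\ge u_0$, independence then gives
\[
\|Q(u)\|_p\le n(\sqrt K+Kn)(1-\delta u_0)^{n-1}=o(n^{-1/2}).
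\]
It remains to bound $\Gamma=\int_0^{u_0}Q(u)\,du-(nH)^{-1}\sum_i\eta_i$.

Let $\mathcal E$ be the event $|\sum_j\xi_j-nH|\le n^{2/3}$, and take $n$ so large that $Ku_0\le1/2$. For $u\le u_0$,
\[
\log\Pi(u)=-u\sum_j\xi_j+O(n^{-1/2}),\qquad\Big|Q(u)-\Pi(u)\sum_i\eta_i\Big|\le2Ku\,\Pi(u)\sum_i|\eta_i| .
\]
On $\mathcal E$, we thus have $\Pi(u)=e^{-nHu}(1+O(n^{-1/12}))$ uniformly in $u\le u_0$, with nonrandom constants. Integrating over $u$ gives
\[
|\Gamma|1_{\mathcal E}\le o(n^{-1})\Big|\sum_i\eta_i\Big|+O(n^{-2})\sum_i|\eta_i| .
\]
By (ii), the two sums have $L^2$ norms $O(\sqrt n)$ and $O(n)$. Hence $\|\Gamma1_{\mathcal E}\|_2=o(n^{-1/2})$.

For large $n$, we always have $|\Gamma|\le2e^{Kn^{1/4}}\sum_i(U_i+Kn)$. Hoeffding's inequality gives $\Pb(\mathcal E^c\mid\xi_i,U_i)\le2e^{-\delta'n^{1/3}}$ for some $\delta'>0$ and every $i$. Therefore
\[
\|\Gamma1_{\mathcal E^c}\|_2=O\big(n^2e^{Kn^{1/4}-\delta'n^{1/3}/2}\big)=o(n^{-1/2}).\qedhere
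\]
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics} 113.
\item Andrews, I. and T. B. Armstrong (2017). Unbiased instrumental variables estimation under known first-stage sign. \emph{Quantitative Economics} 8.
\item Ansel, J., H. Hong and J. Li (2018). OLS and 2SLS in randomized and conditionally randomized experiments. \emph{Jahrb\"ucher f\"ur National\"okonomie und Statistik} 238.
\item Aronow, P. M., H. Chang and P. Lopatto (2024). Randomization-based confidence sets for the local average treatment effect. arXiv:2404.18786.
\item Aronow, P. M. and P. Lopatto (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
\item Aronow, P. M. and J. A. Middleton (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. \emph{Journal of Causal Inference} 1.
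\item Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Annals of Mathematical Statistics} 20.
\item Bugni, F. A., I. A. Canay and A. M. Shaikh (2018). Inference under covariate-adaptive randomization. \emph{Journal of the American Statistical Association} 113.
\item Bugni, F. A. and M. Gao (2023). Inference under covariate-adaptive randomization with imperfect compliance. \emph{Journal of Econometrics} 237.
\item Chang, H., J. A. Middleton and P. M. Aronow (2024). Exact bias correction for linear adjustment of randomized controlled trials. \emph{Econometrica} 92.
\item Chao, M. T. and W. E. Strawderman (1972). Negative moments of positive random variables. \emph{Journal of the American Statistical Association} 67.
\item Dupas, P., D. Karlan, J. Robinson and D. Ubfal (2018). Banking the unbanked? Evidence from three countries. \emph{American Economic Journal: Applied Economics} 10.
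\item Freedman, D. A. (2008). On regression adjustments to experimental data. \emph{Advances in Applied Mathematics} 40.
\item Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17.
\item Hirano, K. and J. R. Porter (2015). Location properties of point estimators in linear instrumental variables and related models. \emph{Econometric Reviews} 34.
\item Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.
\item Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.
\item Jha, S. and M. Shayo (2019). Valuing peace: The effects of financial market exposure on votes and political attitudes. \emph{Econometrica} 87.
\item Jiang, L., O. B. Linton, H. Tang and Y. Zhang (2022). Improving estimation efficiency via regression-adjustment in covariate-adaptive randomizations with imperfect compliance. arXiv:2201.13004.
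\item Kakehi, H. (2026). Regression adjustment for ratios of treatment effects in randomized experiments. arXiv:2610.35666.
\item Kinal, T. W. (1980). The existence of moments of $k$-class estimators. \emph{Econometrica} 48.
\item Lehmann, E. L. and H. Scheff\'e (1950). Completeness, similar regions, and unbiased estimation, Part I. \emph{Sankhy\=a} 10.
\item Owen, G. (1972). Multilinear extensions of games. \emph{Management Science} 18.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics} 5.
\item Sudijono, T., E. Dobriban and E. Tchetgen Tchetgen (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
\item Wu, E. and J. A. Gagnon-Bartsch (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. \emph{Evaluation Review} 42.
\item Zhong, Z., P. Johansson and J. L. Zhang (2023). Inference of sample complier average causal effects in completely randomized experiments. arXiv:2311.17476.
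\end{list}

\end{document}
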